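\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Portfolio choice under revised risk tolerance]{Time-Consistent Portfolio Choice Under Revised Risk Tolerance{\textemdash}Law-Invariant Concave Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 91G70; 91B06; 93E20}
\keywords{monotone mean-variance preferences; time consistency in efficiency; convex risk measure; mean-risk model}

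\begin{abstract}
Monotone mean-variance preferences are time inconsistent, but in a complete market an optimal plan stays optimal if the risk tolerance is revised along the way. We find all law-invariant convex risk measures with this property, the risk tolerance being a positive scale parameter. Apart from the mean and the worst case, they are those whose penalty is a strictly increasing continuous function of a power divergence. No smoothness is assumed. If the revision has to be unbiased, only the entropic and the monotone mean-variance preferences remain. We also treat mean-risk models with finitely many convex, law-invariant and translation-invariant risk criteria which are continuous under bounded convergence. A revision of the weights makes such a model time consistent in complete markets exactly when its risky efficient payoffs are those of a model built from the variance and entropic risks. In particular, no time-consistent model of this kind contains the expected shortfall or the semivariance.
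\end{abstract}

\maketitle

\section{Introduction.}

The criterion of Markowitz \cite{Markowitz} was designed for a single period. Its dynamic versions were solved by Li and Ng \cite{LiNg} and by Zhou and Li \cite{ZhouLi}, and two objections have accompanied them ever since. The criterion may prefer less to more, and an investor who applies it again at a later date abandons her own plan (see Basak and Chabakauri \cite{Basak}).

Maccheroni et al.\ \cite{MMRT} answered the first objection with monotone mean-variance preferences. These have the form
\begin{equation}\label{functional}
V^{y}(X)=\inf_{\eta}\left\{\E[\eta X]+yC(\eta)\right\},
\end{equation}
where $\eta$ runs over probability densities, $y>0$ is the risk tolerance and the penalty is $C(\eta)=\E[\eta^{2}]-1$. Trybu{\l}a and Zawisza \cite{TZ} maximized this functional in a stochastic factor model and found the Markowitz strategy again. The relation between the two criteria has since been clarified for continuous prices (Strub and Li \cite{Strub}), under constraints (Hu et al.\ \cite{Hu}) and with jumps (\v{C}ern\'y \cite{Cerny}, \v{C}ern\'y et al.\ \cite{CRS}).

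Our starting point is the way in which \cite{TZ} gets around the second objection. Dynamic programming is possible there because the state is enlarged by the process $Y_{t}=y\xi_{t}$, where $\xi_{t}$ is the density process of the worst-case measure. We read $Y$ as a revised risk tolerance. The plan chosen at time $0$ with tolerance $y$ is still optimal at time $t$ with tolerance $Y_{t}$, and the revision is unbiased, since $Y$ is a martingale. Cui et al.\ \cite{Cui} call a model \emph{time consistent in efficiency} if its optimal plans survive in this way, for some revised parameter.

If nothing may be revised, there is very little choice. Kupper and Schachermayer \cite{KS} proved that law-invariant, relevant and time-consistent risk measures are entropic. One can escape by weakening law invariance, as in Beiglb\"ock et al.\ \cite{BPS}, or by letting a parameter move. The second route was taken by Pflug and Pichler \cite{PP} for coherent risk measures and by Backhoff-Veraguas and Tangpi \cite{BT} for optimized certainty equivalents. It also appears in Karnam et al.\ \cite{KMZ} as a dynamic utility, in Kov\'a\v{c}ov\'a and Rudloff \cite{KR} as a moving scalarization, and in Hanany and Klibanoff \cite{HK} as an updating rule. These papers construct revisions. We have not found an answer to the converse question: for which preferences is it enough to revise the attitude to risk?

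We answer this question for the two usual ways in which that attitude enters a criterion. Consistency is tested in complete markets with bounded pricing kernels, and the answer is the same for finite markets and for continuous trading in a Brownian filtration.

First, let \eqref{functional} come from an arbitrary law-invariant convex risk measure other than the mean and the worst case. Theorem \ref{main} shows that a revision of $y$ within $(0,\infty)$ restores consistency if and only if $C$ is a strictly increasing continuous function of a power divergence. Theorem \ref{unbiased} shows that the revision can be unbiased only for entropic and for monotone mean-variance preferences. Thus the latter, which were introduced as a repair of the Markowitz criterion, are forced by a dynamic axiom in which no second moment appears. They are the one new case that arises when a constant risk tolerance is relaxed to a martingale.

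Second, consider $\E[X]-\sum_{j=1}^{k}\theta_{j}D_{j}(X)$, where the $D_{j}$ are convex, law invariant, unchanged by adding constants and continuous under bounded convergence. Theorem \ref{meanrisk} shows that a revision of the weights $\theta_{j}\geq0$ restores consistency if and only if the risky efficient payoffs are those of a model whose criteria are taken from the variance and the entropic risks. Consequently, a positively homogeneous criterion in such a model is a multiple of a power of the standard deviation. The expected shortfall and the semivariance cannot be rescued by any finite number of additional criteria.

Finally, Theorem \ref{scales} deals with families in which one parameter enters in any way, provided that optimal payoffs are unique and their spreads grow with the parameter from zero to infinity. It shows that the state variable can then be taken to be the process $Y$ of \cite{TZ}.

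The proofs rest on one observation. Conditioning can produce any reweighting of finitely many states, so a consistent efficient frontier cannot depend on their probabilities. We turn this into a functional equation for cones of subgradients and solve it without differentiability assumptions.

The resulting families are familiar from other problems. Power divergences were characterized by Shorrocks \cite{Shorrocks} among decomposable inequality indices, and related axioms for inference were studied by Csisz\'ar \cite{Csiszar}. Their link with power utilities, which lies behind the easy direction of Theorem \ref{main}, is known (\v{C}ern\'y \cite{GSR}, \v{C}ern\'y et al.\ \cite{CMMR}). Within expected utility, Bell \cite{Bell} arrived at quadratic and linear-plus-exponential utilities from a risk-return representation. Exponential and polynomial moments also appear in the Bellman equations of Marthe et al.\ \cite{Marthe}. Here neither decomposability nor an expected utility form is assumed.

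Section 2 contains the definitions, and Section 3 solves the functional equation. In Section 4 we show that saddle points for power penalties survive in general, possibly incomplete, markets, and we compute the revised tolerance. Mean-risk models are classified in Section 5 and monotone preferences in Section 6. Section 7 is devoted to other one-parameter families.

\section{General model description.}

\subsection*{Performance functionals.}

All functionals are defined on an atomless probability space and are law invariant. We may therefore evaluate them on any other space, and also on conditional laws. A \emph{density} is a random variable $\eta\geq0$ with $\E\eta=1$.

A \emph{monotone preference} is a concave, nondecreasing and law-invariant $V\colon L^{\infty}\to\R$ with $V(0)=0$ and $V(X+c)=V(X)+c$. In other words, $-V$ is a law-invariant convex risk measure. Its penalty is
\[
C(\eta):=\sup_{X\in L^{\infty}}\left\{V(X)-\E[\eta X]\right\}.
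\]
It is convex, law invariant and lower semicontinuous in $L^{1}$, with values in $[0,\infty]$ and $C(1)=0$. The functionals $V^{y}(X):=yV(X/y)$, $y>0$, satisfy \eqref{functional} (see \cite{JST} and \cite[Chapter 4]{FS}).

A \emph{deviation} is a convex law-invariant $D\colon L^{\infty}\to\R$ with $D(0)=0$ and $D(X+c)=D(X)$, such that $D(X_{n})\to D(X)$ whenever a uniformly bounded sequence $X_{n}$ converges to $X$ almost surely. Examples are the variance, the semivariance, the mean absolute deviation, and the sum of the mean and the expected shortfall. Deviations $D_{1},\dots,D_{k}$ define the \emph{mean-risk model}
\begin{equation}\label{mr}
U_{\theta}(X):=\E X-\sum_{j=1}^{k}\theta_{j}D_{j}(X),\qquad\theta\in[0,\infty)^{k}.
\end{equation}

The functionals $-V$, $C$ and $D$ are nondecreasing in the convex order (see \cite{Bellini}). In this order $X$ dominates its conditional expectations, and a variable with values in $[a,b]$ is dominated by the $\{a,b\}$-valued variable with the same mean. Combining these two facts, we get:
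\begin{itemize}
\item[$(*)$] a nonconstant $X$ dominates every variable with mean $\E X$ which is close enough to $\E X$ in $L^{\infty}$.
\end{itemize}

\subsection*{Formulation of the problem.}

We work with forward values. A \emph{complete market} is a filtered probability space with a finite horizon $T$ and trivial $\F_{0}$, together with a pricing kernel $\xi$. The kernel is a nonconstant $\F_{T}$-measurable density, and we always assume that it is bounded and bounded away from zero. A bounded payoff $X$ costs $\E[\xi X]$. At time $t$ the investor faces the kernel $\xi/\xi_{t}$, where $\xi_{t}:=\E[\xi|\F_{t}]$.

The market is \emph{finite} if it has finitely many states and the dates $0,1,2$. It is \emph{Brownian} if the filtration is generated by a Brownian motion $W$. In that case $\xi_{t}=\mathcal{E}(-\int\lambda\,dW)_{t}$ for a predictable $\lambda$, and payoffs are replicated by trading in a share with $dS_{t}=S_{t}(\lambda_{t}dt+dW_{t})$.

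Let $U$ be a monotone preference or one of the functionals \eqref{mr}. We call the pair $(\xi,X)$ \emph{optimal} for $U$ if $X$ maximizes $U(X')-\E[\xi X']$ over bounded $X'$. Here $\xi$ may also be constant. Since $U$ is cash additive, this is optimality under a budget constraint. Replacing $X'$ by $\E[X'|\xi,X]$, we see that optimality depends only on the joint law of the pair. In terms of subgradients,
\begin{align}
(\xi,X)\text{ is optimal for }V^{y}&\iff\xi\text{ attains the infimum in \eqref{functional}}\iff -X/y\in\partial C(\xi),\label{focV}\\
(\xi,X)\text{ is optimal for }U_{\theta}&\iff 1-\xi\in\partial\Bigl(\sum\nolimits_{j}\theta_{j}D_{j}\Bigr)(X).\label{focD}
\end{align}
For a pair defined on a finite space, it is enough to check these relations on that space, again by conditioning.

\begin{definition}
Fix a family of functionals. A pair is \emph{efficient} if it is optimal for some member of the family. The family is \emph{consistent} in a market with kernel $\xi$ if, for every efficient pair $(\xi,X)$ and every $t$, the conditional law of $(\xi/\xi_{t},X)$ given $\F_{t}$ is almost surely the law of an efficient pair.
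\end{definition}

This is time consistency in efficiency. The revised parameter may depend in any way on the market, the plan and the past.

\subsection*{Auxiliary result.}

\begin{lemma}\label{reweight}
Suppose that a family is consistent in all finite markets, or in all Brownian markets. Let $(\xi,X)$ be efficient on a finite space with positive probabilities $p$, where $\xi$ is positive and nonconstant. Let $p'$ be any probability on this space, with expectation $\E'$. Then $(\xi/\E'\xi,X)$ is efficient under $p'$.
\end{lemma}

\begin{proof}
Write $p=\varepsilon p'+(1-\varepsilon)p''$ with $\varepsilon>0$ and a probability $p''$. Toss an $\varepsilon$-coin, and then draw the state from $p'$ or $p''$ according to the result. This is a finite market in which the conditional law at time $1$ is $p'$ with positive probability. In the Brownian case, read the coin from $W_{T/2}$ and make the second draw with $W_{T}-W_{T/2}$.
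\end{proof}

\section{Solution to the resulting functional equation.}

Lemma \ref{reweight} will give us a cone of functions on every finite set, and these cones will be compatible with restrictions. We now describe such systems. A statement about almost every (a.e.) finite set refers to Lebesgue measure on $n$-tuples, for every $n$. Put
\[
\varphi_{\gamma}(x):=\frac{e^{\gamma x}-1}{\gamma}\quad(\gamma\neq0),\qquad\varphi_{0}(x):=x.
\]

\begin{lemma}\label{cones}
Let $J$ be an open interval and $k\geq1$, where $J=\R$ or $k=1$. For finite $S\subset J$ with $|S|\geq2$ let $K(S)\subset\R^{S}$. Suppose that:
\begin{enumerate}
\item[(a)] for a.e.\ $S$, the set $K(S)$ is the convex cone generated by all constants and by $k$ nondecreasing functions, which depend on $S$ in a Borel way;
\item[(b)] for a.e.\ $S$ we have $K(S)|_{S'}=K(S')$ for all $S'\subset S$ with $|S'|\geq2$;
\item[(c)] $K(S+h)$ is the translate of $K(S)$ whenever $S$ and $S+h$ lie in $J$.
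\end{enumerate}
Then there are distinct numbers $\gamma_{1},\dots,\gamma_{r}$, $0\leq r\leq k$, such that for a.e.\ $S$ the cone $K(S)$ consists of the restrictions to $S$ of the functions
\begin{equation}\label{form}
c_{0}+\sum_{i=1}^{r}c_{i}\varphi_{\gamma_{i}},\qquad c_{0}\in\R,\quad c_{1},\dots,c_{r}\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Call $S$ good if the properties in (a) and (b) hold for $S$, and also for $S\cup S''$ for a.e.\ finite $S''$. By Fubini's theorem a.e.\ set is good, and a.e.\ enlargement of a good set is good. For good $S$, the span $L(S)$ of $K(S)$ has dimension at most $k+1$. Choose a good set $A$ for which this dimension is largest.

For a.e.\ $S$ the restriction $L(A\cup S)\to L(A)$ is onto by (b), hence bijective, and it maps $K(A\cup S)$ onto $K(A)$. For $f\in K(A)$ and a.e.\ $x\in J$, let $\hat f(x)$ be the value at $x$ of the extension of $f$ to $A\cup\{x\}$. By (b), the extension of $f$ to $A\cup S$ equals $\hat f$ on $S$. With $\mathcal{K}:=\{\hat f\colon f\in K(A)\}$ we obtain
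\[
K(S)=\mathcal{K}|_{S}\qquad\text{for a.e. }S.
\]
By (a), $\hat f$ is Borel and $\hat f(x)\leq\hat f(x')$ for a.e.\ pair $x<x'$. So $\hat f$ agrees a.e.\ with a nondecreasing function. The distributional derivatives of the elements of $\mathcal{K}$ therefore form a cone $\mathcal{K}'$ of nonnegative measures with $k$ generators. This cone contains no line, so it is generated by its $r\leq k$ extreme rays.

Fix $h$. On $J\cap(J-h)$ the cone $\mathcal{K}$ and its translate have the same restrictions to a.e.\ $S$, by (c). Together they span a finite-dimensional space of a.e.\ defined functions. On such a space, restriction to $S$ is injective for a set of tuples $S$ of positive measure. Hence the two cones coincide on $J\cap(J-h)$.

If $J=\R$, translations thus permute the extreme rays of $\mathcal{K}'$. The group $\R$ is divisible, so its action on a finite set is trivial. If $k=1$, there is at most one ray. In both cases a measure $\mu$ which generates an extreme ray satisfies $\mu(\cdot+h)=a(h)\mu$ on $J\cap(J-h)$ for small $h$. Testing against a fixed smooth function with nonzero integral shows that $a$ is smooth near $0$. Differentiating at $h=0$, we get $\mu'=\gamma\mu$ with $\gamma=a'(0)$. Thus $\mu$ is a multiple of $e^{\gamma x}dx$.
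\end{proof}

The next lemma removes the null sets and integrates the result. Fix $m\in J$. Let $\mathcal{X}$ be the set of random variables with mean $m$ whose essential range is a compact subset of $J$. A subgradient of $F\colon\mathcal{X}\to\R$ at $X$ is a variable $\psi\in L^{1}$ with $F(X')\geq F(X)+\E[\psi(X'-X)]$ for all $X'\in\mathcal{X}$.

\begin{lemma}\label{integrate}
Let $F\colon\mathcal{X}\to\R$ be convex and nondecreasing in the convex order. Let $\Psi_{1},\dots,\Psi_{r}\in C^{2}(J)$ satisfy $\Psi_{i}''>0$. For $c\in[0,\infty)^{r}$ put $\psi_{c}:=\sum_{i}c_{i}\Psi_{i}'$, and let $\Gamma(X)$ be the set of those $c$ for which $\psi_{c}(X)$ is a subgradient at $X$. Suppose that $\Gamma(X)\neq\emptyset$ on an $L^{\infty}$-dense subset of $\mathcal{X}$. Then:
\begin{enumerate}
\item[(i)] on nonconstant variables, $\Gamma$ has nonempty values, is locally bounded and has a closed graph;
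\item[(ii)] at a nonconstant $X$ every subgradient equals $\psi_{c}(X)$ plus a constant, for some $c\in\Gamma(X)$;
\item[(iii)] $F(X)\leq F(X')$ whenever $\E\Psi_{i}(X)\leq\E\Psi_{i}(X')$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[a,b]\subset J$ with $a<m<b$. On variables with values in $[a,b]$, the functional $F$ lies between $F(m)$ and its value at the $\{a,b\}$-valued variable. Being convex and locally bounded, $F$ is continuous in $L^{\infty}$, so the graph of $\Gamma$ is closed. If $r=0$, then $F$ is constant and there is nothing more to prove.

Test the subgradient inequality with $X+\delta(X-m)$, for a small $\delta>0$ depending only on $[a,b]$. Since $\Cov(\Psi_{i}'(X),X)\geq\min_{[a,b]}\Psi_{i}''\cdot\Var X$, there is $M=M(a,b)$ such that
\begin{equation}\label{bound}
|c|\leq M/\Var X\qquad\text{if }a\leq X\leq b\text{ and }c\in\Gamma(X).
\end{equation}
This and the density assumption give (i).

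Let $\psi$ be a subgradient at a nonconstant $X$, let $h$ be bounded and centered, and take $c^{t}\in\Gamma(X+th)$ for small $t>0$. Adding the two subgradient inequalities, we get $\E[\psi h]\leq\E[\psi_{c^{t}}(X+th)h]$. As $t\downarrow0$, part (i) yields
\[
\E[\psi h]\leq\max_{c\in\Gamma(X)}\E[\psi_{c}(X)h].
\]
The set $\Gamma(X)$ is compact and convex, so (ii) follows by separation in $L^{1}$ modulo constants.

In (iii) we may assume that $X$ is nonconstant. Then so is $X'$, by Jensen's inequality. Let their laws $\mu,\mu'$ live on $[a,b]$. Take a law $\nu$ on $[a,b]$ with mean $m$ and Lebesgue density at least $\kappa>0$. Let $X_{t}$ be the quantile function of
\[
(1-\varepsilon)\bigl((1-t)\mu+t\mu'\bigr)+\varepsilon\nu,\qquad t\in[0,1],
\]
evaluated at a fixed uniform variable. Then $\|X_{t}-X_{s}\|_{\infty}\leq|t-s|/(\varepsilon\kappa)$, and $\Var X_{t}\geq v$ for some $v>0$ independent of $t$ and $\varepsilon$. For $s<t$ and $c\in\Gamma(X_{s})$, Taylor's formula and \eqref{bound} give
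\[
F(X_{t})-F(X_{s})\geq\sum_{i}c_{i}\bigl(\E\Psi_{i}(X_{t})-\E\Psi_{i}(X_{s})\bigr)-M_{\varepsilon}(t-s)^{2}\geq-M_{\varepsilon}(t-s)^{2}.
\]
Summing over fine partitions, we obtain $F(X_{0})\leq F(X_{1})$. By \eqref{bound}, $F$ is Lipschitz in $L^{1}$ on the $[a,b]$-valued variables with variance at least $v$. Letting $\varepsilon\downarrow0$ proves (iii).
\end{proof}

\section{Power preferences in general markets.}

For $q\in\R$, the \emph{power divergence} of a density $\eta$ is $\Delta_{q}(\eta):=\E\Phi_{q}(\eta)$, where
\[
\Phi_{q}(z):=\frac{z^{q}-1-q(z-1)}{q(q-1)},\qquad\Phi_{1}(z):=z\ln z-z+1,\qquad\Phi_{0}(z):=z-1-\ln z.
\]
Values at $z=0$ are understood as limits. Note that $\Phi_{q}'(z)=\varphi_{q-1}(\ln z)$ and
\begin{equation}\label{dilation}
\Phi_{q}'(wz)=w^{q-1}\Phi_{q}'(z)+\Phi_{q}'(w).
\end{equation}
The finite values of $\Delta_{q}$ fill an interval $[0,d_{q})$, where $d_{q}=1/(q(1-q))$ for $0<q<1$ and $d_{q}=\infty$ otherwise. All of them are attained by positive densities with finitely many values.

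\begin{definition}
A monotone preference is a \emph{power preference} of order $q$ if $C=g\circ\Delta_{q}$, where $g\colon[0,d_{q})\to[0,\infty)$ is continuous and strictly increasing and $g(0)=0$. If $d_{q}=\infty$, then $g(\infty)$ denotes the limit of $g$.
\end{definition}

Every convex $g$ of this kind defines a power preference. A linear $g$ gives \emph{entropic} preferences for $q=1$ and \emph{monotone mean-variance} preferences for $q=2$.

In general $g$ need not be convex, but it inherits some regularity from $C$. Along a segment from $1$ to a nonconstant kernel, $\Delta_{q}$ is smooth and has a positive derivative away from $1$, while $g\circ\Delta_{q}$ is convex. Hence $g$ is locally Lipschitz on $(0,d_{q})$. It has one-sided derivatives $0<g_{-}'\leq g_{+}'<\infty$ there, and they agree outside a countable set.

In this section payoffs may be unbounded. For $X\in L^{1}$ we define $V^{y}(X)$ by \eqref{functional}, with the infimum taken over the densities for which $\eta X\in L^{1}$.

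\begin{lemma}\label{foc}
Let $V$ be a power preference of order $q$. Let $X\in L^{1}$, and let $\xi$ be a density with $\xi X\in L^{1}$ and $d:=\Delta_{q}(\xi)\in(0,\infty)$. Then $\xi$ attains the infimum in \eqref{functional} if and only if there are $s\in[yg_{-}'(d),yg_{+}'(d)]$ and $m\in\R$ such that
\begin{equation}\label{pointwise}
X+s\Phi_{q}'(\xi)\geq m,\quad\text{with equality on }\{\xi>0\}.
\end{equation}
\end{lemma}

\begin{proof}
For a density $\eta$ with $\eta X\in L^{1}$ put $\xi^{\varepsilon}:=\xi+\varepsilon(\eta-\xi)$. Write $\Sigma:=[yg_{-}'(d),yg_{+}'(d)]$.

Suppose that $\xi$ is a minimizer and $\Delta_{q}(\eta)<\infty$. Since $\Delta_{q}(\xi^{\varepsilon})\leq d+\varepsilon(\Delta_{q}(\eta)-d)$, differentiation at $\varepsilon=0$ gives
\[
\max_{s\in\Sigma}\left\{\E[(\eta-\xi)X]+s(\Delta_{q}(\eta)-d)\right\}\geq0.
\]
The expression in braces is convex in $\eta$ and affine in $s$. By the minimax theorem one $s\in\Sigma$ works for all $\eta$. Now take $\eta=\xi+\varepsilon h$, where $h$ is bounded, centered, nonnegative on $\{\xi=0\}$, and zero outside $\{\xi=0\}\cup\{1/N\leq\xi\leq N\}$. Letting $\varepsilon\downarrow0$, we get $\E[h(X+s\Phi_{q}'(\xi))]\geq0$. As $h$ and $N$ are arbitrary, \eqref{pointwise} follows.

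Conversely, \eqref{pointwise} implies $s(\Phi_{q}(\xi^{\varepsilon})-\Phi_{q}(\xi))\geq(m-X)(\xi^{\varepsilon}-\xi)$. Thus $\Delta_{q}(\xi^{\varepsilon})\geq d+\varepsilon b$, where $b:=-\E[(\eta-\xi)X]/s$. The convex function $\varepsilon\mapsto\E[\xi^{\varepsilon}X]+yC(\xi^{\varepsilon})$ then exceeds its value at $0$ by at least
\[
-\varepsilon sb+y\bigl(g(d+\varepsilon b)-g(d)\bigr)\geq-o(\varepsilon).
\]
So it is smallest at $\varepsilon=0$.
\end{proof}

Consider now any market, complete or not, with or without jumps. It is described by a set of admissible c\`adl\`ag wealth processes with integrable terminal values. A \emph{saddle point} for $V^{y}$ consists of an admissible $X^{*}$ and a measure $Q\ll P$ with the following properties. All admissible processes are $Q$-supermartingales, $X^{*}$ is a $Q$-martingale, and $\xi=dQ/dP$ attains the infimum in $V^{y}(X_{T}^{*})$. We write $V^{y}(\cdot|\F_{\tau})$ for the functional applied to the conditional law.

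\begin{theorem}\label{saddle}
Let $V$ be a power preference of order $q$, and let $(X^{*},Q)$ be a saddle point for $V^{y}$ with $0<\Delta_{q}(\xi)<\infty$. Let $s$ be given by Lemma \ref{foc}. For a stopping time $\tau\leq T$ put, on $\{\xi_{\tau}>0\}$,
\begin{equation}\label{revision}
d_{\tau}:=\E[\Phi_{q}(\xi/\xi_{\tau})|\F_{\tau}],\qquad y_{\tau}:=\frac{s\,\xi_{\tau}^{\,q-1}}{g_{+}'(d_{\tau})},
\end{equation}
where $y_{\tau}>0$ is arbitrary if $d_{\tau}=0$. Then every admissible $X$ satisfies
\[
V^{y_{\tau}}(X_{T}|\F_{\tau})-X_{\tau}\leq V^{y_{\tau}}(X_{T}^{*}|\F_{\tau})-X_{\tau}^{*}\qquad\text{a.s. on }\{\xi_{\tau}>0\}.
\]
\end{theorem}

\begin{proof}
Work under the conditional law on $\{\xi_{\tau}>0\}$, where $d_{\tau}<\infty$ almost surely. By \eqref{dilation}, relation \eqref{pointwise} holds for $X_{T}^{*}$ and $\xi/\xi_{\tau}$, with $s\xi_{\tau}^{q-1}$ in place of $s$ and another constant $m$. If $d_{\tau}>0$, Lemma \ref{foc} shows that $\xi/\xi_{\tau}$ attains the infimum in $V^{y_{\tau}}(X_{T}^{*}|\F_{\tau})$. If $d_{\tau}=0$, then $X_{T}^{*}$ is conditionally constant and the same is true. So the right-hand side equals $y_{\tau}g(d_{\tau})$. Using $\xi/\xi_{\tau}$ in \eqref{functional}, we bound the left-hand side by $\E^{Q}[X_{T}|\F_{\tau}]-X_{\tau}+y_{\tau}g(d_{\tau})\leq y_{\tau}g(d_{\tau})$.
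\end{proof}

\begin{remark}\label{linear}
For linear $g$, formula \eqref{revision} reads $y_{\tau}=y\xi_{\tau}^{q-1}$. The tolerance is constant for $q=1$. For $q=2$ it is the state variable $Y$ of \cite{TZ}.
\end{remark}

\section{Mean-risk optimization problem.}

The variance and the entropic risks form one family of deviations:
\[
H_{\gamma}(X):=\frac{1}{\gamma^{2}}\ln\E e^{\gamma(X-\E X)}\quad(\gamma\neq0),\qquad H_{0}(X):=\frac12\Var X.
\]
The gradient of $H_{\gamma}$ at $X$ is a positive multiple of $\varphi_{\gamma}(X)-\E\varphi_{\gamma}(X)$. By \eqref{focD}, a pair $(\xi,X)$ is efficient for the model with criteria $H_{\gamma_{1}},\dots,H_{\gamma_{r}}$ if and only if
\begin{equation}\label{kernel}
\xi=-f(X)\quad\text{for some }f\text{ of the form \eqref{form}}.
\end{equation}

\begin{theorem}\label{meanrisk}
For a mean-risk model \eqref{mr} with deviations $D_{1},\dots,D_{k}$ the following conditions are equivalent:
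\begin{enumerate}
\item[(i)] it is consistent in all finite markets;
\item[(ii)] it is consistent in all Brownian markets;
\item[(iii)] it is consistent in all complete markets;
\item[(iv)] there are $\gamma_{1},\dots,\gamma_{r}\in\R$, $0\leq r\leq k$, such that in every complete market it has the same nonconstant efficient payoffs as the model with criteria $H_{\gamma_{1}},\dots,H_{\gamma_{r}}$.
\end{enumerate}
If they hold, the $\gamma_{i}$ can be chosen so that each $D_{j}$ is a nondecreasing function of $(H_{\gamma_{1}},\dots,H_{\gamma_{r}})$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i) and (ii). In steps 1--3 we assume (i) or (ii).

1. Let $S\subset\R$ be finite, $|S|\geq2$, and let $X$ be the identity on $S$ with positive probabilities $p$. Let $K(S,p)$ be the set of functions $\psi$ on $S$ such that $\psi-\E\psi$ is a subgradient of $\sum_{j}\theta_{j}D_{j}$ at $X$ for some $\theta$. If $\psi\in K(S,p)$ is nonconstant and $\varepsilon>0$ is small, then $\xi:=1-\varepsilon(\psi-\E\psi)$ is a kernel and $(\xi,X)$ is efficient. Let $p'$ have support $S'\subset S$, $|S'|\geq2$. Since
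\[
1-\xi/\E'\xi=(\varepsilon/\E'\xi)(\psi-\E'\psi),
\]
Lemma \ref{reweight} gives $\psi|_{S'}\in K(S',p')$. Hence $K(S):=K(S,p)$ does not depend on $p$, and $K(S)|_{S'}\subset K(S')$.

2. We check the assumptions of Lemma \ref{cones} with $J=\R$. Condition (c) is clear. On $n$ equally likely states, each $D_{j}$ is a symmetric convex function on $\R^{n}$. It is differentiable almost everywhere, and its gradient is ordered like the coordinates. This gives (a).

For (b), let $S'\subset S$ both be points of differentiability of all the $D_{j}$. Take positive probabilities $p_{n}$ on $S$ which converge to the uniform law on $S'$, and let $\psi_{n}$ be a subgradient of $D_{j}$ at $(S,p_{n})$. Regard $D_{j}$ under $p_{n}$ as a function of the payoffs in the states of $S'$ only. By the continuity of $D_{j}$, these convex functions converge pointwise to $D_{j}$ on $|S'|$ equally likely states. Subgradients of convergent finite convex functions converge to the gradient of the limit, wherever it exists \cite[Theorem 24.5]{Rock}. So $\psi_{n}|_{S'}$ tends to the $j$-th generator of $K(S')$. The cone $K(S)|_{S'}$ is finitely generated, hence closed, and therefore it contains $K(S')$.

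3. Lemma \ref{cones} provides $\gamma_{1},\dots,\gamma_{r}$. Call a simple variable \emph{typical} if the conclusion of that lemma holds for its range. The class \eqref{form} is invariant under translations, so centered typical variables are dense among centered bounded ones. Lemma \ref{integrate} thus applies to every nonnegative combination of the $D_{j}$, with $m=0$ and $\Psi_{i}'=\varphi_{\gamma_{i}}$. For centered $X$, the number $\E\Psi_{i}(X)$ is a strictly increasing function of $H_{\gamma_{i}}(X)$. So part (iii) of that lemma gives the last assertion of the theorem. Part (ii) shows that every efficient pair with nonconstant $X$ satisfies \eqref{kernel}.

Conversely, let \eqref{kernel} hold, where $X$ is nonconstant and, without loss of generality, centered. Put $N:=\{j\colon D_{j}(X)=0\}$. For $j\in N$ the functional $D_{j}\geq0$ vanishes near $0$ by $(*)$. By convexity it vanishes near $tX$ for each $t\in[0,1)$. We can therefore choose centered typical $X_{n}\to X$ in $L^{\infty}$, near which all $D_{j}$ with $j\in N$ vanish. By the sum rule for subgradients,
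\[
f(X_{n})=\text{const}+\sum_{j\notin N}\theta_{j}^{n}\psi_{j}^{n},\qquad\theta_{j}^{n}\geq0,\quad\psi_{j}^{n}\in\partial D_{j}(X_{n}).
\]
Since $\E[\psi_{j}^{n}X_{n}]\geq D_{j}(X_{n})$, we have $\sum_{j\notin N}\theta_{j}^{n}D_{j}(X_{n})\leq\E[f(X_{n})X_{n}]$. Hence the weights are bounded. By Lemma \ref{integrate}(i) and (ii), we can pass to the limit along a subsequence. It follows that $1-\xi=f(X)-\E f(X)$ is a subgradient of some $\sum_{j}\theta_{j}D_{j}$ at $X$. This proves (iv).

4. Assume (iv), and let $(\xi,X)$ be efficient in a complete market. If $X$ is nonconstant, then \eqref{kernel} holds with a strictly increasing $f$, and it holds conditionally for $\xi/\xi_{t}$. The conditional pair is then either efficient by (iv), or it consists of two constants and is efficient trivially.

Suppose that $X$ is constant and optimal for $U_{\theta}$. The convex, lower semicontinuous and law-invariant functional $\eta\mapsto\sup_{X'}\{U_{\theta}(X')-\E[\eta X']\}$ is nonnegative and vanishes at $\xi$. By $(*)$ it vanishes at $1+\varepsilon(\eta-1)$, for any bounded density $\eta$ and small $\varepsilon>0$. This means that constants are optimal for $U_{\theta/\varepsilon}$ under the kernel $\eta$. So (iii) holds.
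\end{proof}

\begin{corollary}\label{variance}
Let a mean-risk model be consistent in all finite markets, or in all Brownian markets. If one of its deviations is positively homogeneous of degree $\beta\geq1$, then this deviation is a multiple of $(\Var X)^{\beta/2}$.
\end{corollary}

\begin{proof}
Let $X$ be centered, with infinite essential range. The subgradients of this deviation at $X$ and at $tX$, $t>0$, are proportional. By Lemma \ref{integrate}(ii), a subgradient $\sum_{i}c_{i}\varphi_{\gamma_{i}}(X)$ therefore equals $\sum_{i}c_{i}'\varphi_{\gamma_{i}}(tX)$ up to a constant. This is an identity between analytic functions on an infinite bounded set, so it holds on $\R$. Choose $t$ such that $t\gamma_{i}\neq\gamma_{l}$ for all nonzero $\gamma_{i},\gamma_{l}$. Then $c_{i}=0$ whenever $\gamma_{i}\neq0$. Such variables $X$ are dense, so Lemma \ref{integrate}(iii), applied to the single function $x^{2}/2$, shows that the deviation is a function of the variance. Homogeneity determines this function.
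\end{proof}

\begin{remark}
The corollary excludes the semivariance, the mean absolute deviation and the Gini mean difference, whatever other deviations accompany them. Now let $\rho$ be a law-invariant coherent risk measure which is continuous under bounded convergence, such as the expected shortfall. If $\rho+\E$ is one of the criteria, then $\rho=-\E+c\sqrt{\Var}$, and monotonicity forces $c=0$. Using $\rho$ itself as the criterion only restricts the range of the weights. This does not affect the conclusion, because step 1 starts from arbitrarily small weights. There is no conflict with \cite{PP}, where the confidence level is revised, or with \cite{KR}, where the risk measure is nested.
\end{remark}

\section{General result.}

We return to monotone preferences. The mean has no optimal payoff in a complete market, and the worst case $\essinf X$ has only riskless ones, so we leave them aside. The penalty is not assumed to be finite or smooth.

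\begin{theorem}\label{main}
Let $V$ be a monotone preference other than the mean and the worst case. For the family $(V^{y})_{y>0}$ the following conditions are equivalent:
\begin{enumerate}
\item[(i)] it is consistent in all finite markets;
\item[(ii)] it is consistent in all Brownian markets;
\item[(iii)] it is consistent in all complete markets;
\item[(iv)] $V$ is a power preference of some order $q\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{focV}, the argument for Theorem \ref{saddle} shows that (iv) implies (iii). It remains to deduce (iv) from (i) or (ii). The \emph{ratio} of a kernel is its essential supremum divided by its essential infimum.

1. \emph{The domain of $C$.} Since $V$ is not the mean, $C$ is finite at some nonconstant density, and by conditioning at a two-valued one. On the corresponding two-point space, $C$ has subgradients on the open segment between this density and $1$. So some two-state kernel belongs to an efficient pair. Let $R\in(1,\infty]$ be the supremum of the ratios of such kernels.

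If one two-state kernel with a given ratio belongs to an efficient pair, then by Lemma \ref{reweight} all of them do, and so they all have finite penalty. Every kernel with a smaller ratio is dominated by one of them in the convex order. Hence $C$ is finite at all kernels with ratio less than $R$.

If $R<\infty$, then on every finite space
\begin{equation}\label{domain}
C(\eta)<\infty\quad\Longrightarrow\quad\max\eta\leq R\min\eta.
\end{equation}
Indeed, $1$ is an interior point of the domain of $C$, and hence so is $1+t(\eta-1)$ for $0<t<1$. This kernel therefore belongs to an efficient pair. Lemma \ref{reweight}, applied to its two extreme states, shows that its ratio is at most $R$. Now let $t\uparrow1$.

2. \emph{The form of $C$.} Let $J:=(0,\infty)$ if $R=\infty$. Otherwise let $J:=(a,aR)$, where $a<1<aR$. For a finite set $S\subset\ln J$ with positive probabilities, consider the kernel $\xi$ proportional to $e^{x}$, $x\in S$. Let $E(S)$ be the set of $\psi$ for which $(\xi,-\psi)$ is efficient. By Lemma \ref{reweight}, this set does not depend on the probabilities, and $E(S)|_{S'}\subset E(S')$.

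On $n$ equally likely states the function $z\mapsto\E z\cdot C(z/\E z)$ is finite, symmetric and convex on $J^{n}$. For a.e.\ $S$ it is differentiable at $(e^{x})_{x\in S}$, with a nondecreasing gradient $\psi_{S}$. By \eqref{focV},
\[
E(S)=\{y\psi_{S}+c\colon y>0,\ c\in\R\}.
\]
So, for a.e.\ $S$, the restriction $\psi_{S}|_{S'}$ is a positive multiple of $\psi_{S'}$ plus a constant. The cones $K(S):=E(S)\cup\{\text{constants}\}$ thus satisfy the assumptions of Lemma \ref{cones} on $\ln J$, with $k=1$. Put $q:=\gamma_{1}+1$ if $r=1$, and take any $q$ if $r=0$.

By \eqref{dilation}, $C$ has a subgradient $c\,\Phi_{q}'(\xi)$ with $c\geq0$ at a dense set of kernels with values in $J$. Lemma \ref{integrate}, with $m=1$, gives two facts about nonconstant kernels $\xi$ whose essential range lies in $J$:
\begin{equation}\label{local}
C(\xi)=g(\Delta_{q}(\xi)),\qquad\text{every efficient payoff is an affine function of }\Phi_{q}'(\xi).
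\end{equation}
Here $g$ is nondecreasing on $[0,d_{J})$, where $d_{J}$ is the supremum of $\Delta_{q}$ over these kernels, and $g(0)=0$. As in Section 4, convexity along segments from $1$ shows that $g$ is continuous, is locally Lipschitz on $(0,d_{J})$, and is strictly increasing where it is positive.

3. \emph{We have $R=\infty$.} Suppose not. Take four states with kernel $\xi=(a,1,w,aR)$, $1<w<aR$, and positive probabilities $p_{i}$ such that $\E\xi=1$. The number $d_{J}$ is the divergence of the $\{a,aR\}$-valued density, so $0<\Delta_{q}(\xi)<d_{J}$. By \eqref{local} and lower semicontinuity, the convex function $t\mapsto C(\xi+t(1-\xi))$ is finite and Lipschitz near $t=0$, this point included. A convex function with a finite directional derivative towards an interior point of its domain has a subgradient \cite[Theorem 23.3]{Rock}. Hence some pair $(\xi,X)$ is optimal for $V$.

Put $N:=(R/p_{1},0,0,-1/p_{4})$. By \eqref{domain}, $\E[\eta N]\geq0=\E[\xi N]$ on the domain of $C$. So $(\xi,X+N)$ is optimal as well. Choose $p'$ with the first three states as its support, such that $\E'\xi$ is slightly smaller than $1$. Then $\xi/\E'\xi$ takes values in $J$ on these states. By Lemma \ref{reweight} and \eqref{local}, both $X$ and $X+N$ are affine functions of $\Phi_{q}'(\xi/\E'\xi)$ there. Hence so is $(R/p_{1},0,0)$. This is impossible, because $\Phi_{q}'$ is strictly increasing.

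4. \emph{Conclusion.} Now $J=(0,\infty)$ and $d_{J}=d_{q}$. If $r=0$, then $C$ vanishes at all kernels and $V$ is the worst case. So $r=1$, and $\psi_{S}$ is nonconstant for a.e.\ $S$. In particular $C$ does not vanish on an $L^{\infty}$-neighbourhood of $1$. Thus $g>0$ on $(0,d_{q})$, and $g$ is strictly increasing.

Finally, let $\eta$ be any density. Take finite $\sigma$-fields $\mathcal{G}_{n}$ increasing to $\sigma(\eta)$, and put $\eta_{n}:=(1-1/n)\E[\eta|\mathcal{G}_{n}]+1/n$. These kernels converge to $\eta$ in $L^{1}$ and are dominated by $\eta$ in the convex order. By lower semicontinuity, $C(\eta_{n})\to C(\eta)$ and $\Delta_{q}(\eta_{n})\to\Delta_{q}(\eta)$. Therefore $C=g\circ\Delta_{q}$ everywhere.
\end{proof}

We say that $V$ admits \emph{unbiased revision} in a market if the following holds. For every $y>0$, every pair $(\xi,X)$ optimal for $V^{y}$ and every $t$, there is an $\F_{t}$-measurable $y_{t}>0$ with $\E y_{t}=y$ such that, given $\F_{t}$, the pair $(\xi/\xi_{t},X)$ is optimal for $V^{y_{t}}$.

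\begin{theorem}\label{unbiased}
Let $V$ be a monotone preference other than the mean and the worst case. Then $V$ admits unbiased revision in all finite markets if and only if it is an entropic or a monotone mean-variance preference. The same equivalence holds for Brownian markets and for all complete markets.
\end{theorem}

\begin{proof}
The two preferences admit the revisions $y_{t}=y$ and $y_{t}=y\xi_{t}$, by Remark \ref{linear}. Conversely, Theorem \ref{main} gives $C=g\circ\Delta_{q}$. Fix a point $d\in(0,d_{q})$ at which $g$ is differentiable. Consider a market with $\xi=\xi'\xi''$, where both factors are positive densities with finitely many values, $\xi'$ is $\F_{t}$-measurable, $\xi''$ is independent of $\F_{t}$, and $\Delta_{q}(\xi'')=d$. Such markets exist in each of the three classes, for any law of $\xi'$. With $d':=\Delta_{q}(\xi')$ we have
\[
\Delta_{q}(\xi)=d+d'+q(q-1)dd'.
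\]
Put $s:=g_{+}'(\Delta_{q}(\xi))$. By Lemma \ref{foc}, the payoff $-s\Phi_{q}'(\xi)$ is optimal for $y=1$. By the same lemma and \eqref{dilation}, the only possible revision is $y_{t}=s(\xi')^{q-1}/g'(d)$. It is unbiased only if
\begin{equation}\label{moment}
\E\bigl[(\xi')^{q-1}\bigr]=\frac{g'(d)}{g_{+}'\bigl(d+d'+q(q-1)dd'\bigr)}.
\end{equation}

In particular, the left-hand side depends on $\xi'$ only through $d'$. Let $\xi'$ take three distinct, equally likely values $z_{1},z_{2},z_{3}$. By the Lagrange multiplier rule, the vector $((q-1)z_{i}^{q-2})_{i}$ is a linear combination of $(1)_{i}$ and $(\Phi_{q}'(z_{i}))_{i}$. If $q\notin\{1,2\}$, this gives a nontrivial combination of the three distinct powers $1$, $z^{q-1}$, $z^{q-2}$ with three positive zeros, contrary to Descartes' rule of signs.

So $q\in\{1,2\}$, and the left-hand side of \eqref{moment} equals $1$. As $d'\geq0$ is arbitrary, $g_{+}'$ is constant on $[d,\infty)$. Letting $d\downarrow0$, we conclude that $g$ is linear.
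\end{proof}

\section{Other one-parameter families.}

The parameter need not act by scaling. Call a family $(V_{y})_{y>0}$ of monotone preferences \emph{regular} if it has two properties on every finite space with a positive nonconstant kernel $\xi$. First, each $V_{y}$ has an optimal payoff $X^{y}$, unique up to a constant. Second, whenever $\xi(\omega)<\xi(\omega')$, the \emph{spread} $X^{y}(\omega)-X^{y}(\omega')$ is an increasing bijection of $y\in(0,\infty)$ onto $(0,\infty)$. The monotone mean-variance family is an example.

\begin{theorem}\label{scales}
A regular family is consistent in all finite markets if and only if there are a set $A\subset(0,\infty)$ and at most countably many strictly decreasing functions $I_{n}\colon(0,\infty)\to\R$ with the following property. In every finite market the efficient payoffs are, up to constants, exactly
\[
I_{n}(Y\xi)\quad(Y>0)\qquad\text{and}\qquad-\delta\ln\xi\quad(\delta\in A).
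\]
If $A$ is empty, then a single function $I_{n}$ suffices.
\end{theorem}

\begin{proof}
Sufficiency follows from $I_{n}(Y\xi)=I_{n}(Y\xi_{t}\cdot\xi/\xi_{t})$ and the analogous identity for the logarithm.

For necessity, note that by uniqueness and conditioning, optimal payoffs are functions of the kernel. For a finite $S\subset(0,\infty)$, let $E(S)$ be the set of efficient payoffs, modulo constants, for the kernel proportional to the identity on $S$. By Lemma \ref{reweight}, it does not depend on the probabilities, and $E(S)|_{S'}\subset E(S')$. Each spread maps $E(S)$ bijectively onto $(0,\infty)$, so these restrictions are bijections. Hence for each $\delta>0$ there is a unique $f_{\delta}\colon(0,\infty)\to\R$ with $f_{\delta}(1)=0$ and $f_{\delta}(e)=-\delta$ whose restrictions to finite sets are all efficient. It is strictly decreasing, and every element of $E(S)$ is the restriction of some $f_{\delta}$.

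A dilation of $S$ does not change the kernel. Therefore
\[
f_{\delta}(e^{h}\,\cdot)-f_{\delta}(e^{h})=f_{T_{h}\delta},\qquad\text{where }T_{h}\delta:=f_{\delta}(e^{h})-f_{\delta}(e^{h+1}).
\]
The maps $T_{h}$ satisfy $T_{h+h'}=T_{h}T_{h'}$. They are increasing homeomorphisms of $(0,\infty)$, since any spread is an increasing bijective function of any other. The function $h\mapsto T_{h}\delta$ is a difference of monotone functions, so it is continuous at some point, and by the group property it is continuous everywhere. Each orbit is thus a point or an open interval.

Let $A$ be the set of fixed points. For $\delta\in A$ the monotone function $h\mapsto f_{\delta}(e^{h})$ is additive, so $f_{\delta}=-\delta\ln$. There are at most countably many open orbits, and we take one function $I_{n}=f_{\delta}$ from each. If $A=\emptyset$, then there is only one orbit, because $(0,\infty)$ is connected.
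\end{proof}

\begin{remark}
Put $u(x):=\inf_{z>0}\{xz-\int_{1}^{z}I_{n}\}$. Then $I_{n}(z)$ maximizes $u(x)-zx$. So $I_{n}(Y\xi)$ maximizes $\E u(X)$ among payoffs with the same price, and $Y$ is the Lagrange multiplier. The payoffs $-\delta\ln\xi$ correspond to exponential utility. In the coordinate $Y$ the revision is always $Y_{t}=Y\xi_{t}$, whatever the original meaning of the parameter.
\end{remark}

\section{Conclusion.}

We have determined when a revised attitude to risk is enough to keep optimal plans optimal in complete markets. For law-invariant convex risk measures with a scale parameter, the nontrivial solutions are the power preferences. An unbiased revision leaves only the entropic and the monotone mean-variance ones. For mean-risk models with finitely many deviations, the solutions are generated by the variance and the entropic risks.

Two restrictions should be kept in mind. The revised tolerance in Theorem \ref{main} must be strictly positive, and we have not classified the weaker property in which it may drop to zero. Moreover, our Brownian test markets have kernels with finitely many values, so their market price of risk is unbounded. We do not know whether factor models with bounded coefficients already force the same lists.

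\end{document}
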